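# A uniform error tolerance for the inexact Douglas–Rachford splitting method for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yu and Han proved that an inexact Douglas–Rachford splitting method for the absolute value equation $Ax-|x|=b$ converges linearly when $\|A^{-1}\|_2\le1$ and a solution exists. Their relative error tolerance involves an error bound constant that depends on $b$ and on the size of the iterates, so it can be arbitrarily small for a fixed $A$. We prove that one fixed tolerance works for every right-hand side and every starting point, with no change to the iteration. For the unpreconditioned method we also weaken the hypothesis: it is enough, for instance, that $\|A^{-1}\|\le1$ in any absolute norm. If a solution exists, the iterates converge R-linearly with a factor independent of $b$ and of the starting point, and the sum of the residuals is at most a constant times the initial distance to the solution set. Otherwise the iterates escape at linear speed. For the unpreconditioned method we obtain an $O(1/k)$ last-iterate residual bound that is uniform in $b$ and of optimal order. The main step shows that the length of any piece of an inexact orbit is at most a constant times the distance between its endpoints.

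## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for $x\in\mathbb R^n$ with
$$e(x):=Ax-|x|-b=0,\tag{1.1}$$
where $|x|$ is taken componentwise. We denote its solution set by $S^*$. Deciding whether $S^*\neq\emptyset$ is NP-hard [14]. There is exactly one solution for every $b$ if $\|A^{-1}\|_2<1$ [15], or if the spectral radius of $|A^{-1}|$ is less than one [17]. See [9] for a survey.

For large problems, the linear systems inside an iterative method are solved only approximately. The inexact Newton and matrix splitting methods of [3, 23] allow this under strict contraction conditions. Building on He [8], Chen, Yu and Han [4] treated the boundary case $\|A^{-1}\|_2=1$, in which $S^*$ may be empty or infinite. For $\gamma\in(0,2)$ and a symmetric positive definite matrix $G$, put
$$\Theta_k(x)=2A(x-x^k)+\gamma\rho(x^k)G^{-1}e(x^k),\qquad \rho(x)=\frac{\|e(x)\|_2^2}{e(x)^TG^{-1}e(x)}.$$
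Their inexact Douglas–Rachford method accepts any $x^{k+1}$ with
$$\|\Theta_k(x^{k+1})\|_2\le\alpha_k\|e(x^k)\|_2.\tag{1.2}$$
Their main theorem [4, Theorem 4.4] gives linear convergence when $\|A^{-1}\|_2\le1$, $S^*\ne\emptyset$ and, for some $\delta\in(0,1)$,
$$\alpha_k\le\frac{(1-\delta)\gamma(2-\gamma)\rho(x^k)}{4\mu\|A^TG\|_2+2\gamma\rho(x^k)+\lambda_{\max}(G)}.\tag{1.3}$$
Here $\mu$ satisfies $\operatorname{dist}(x,S^*)\le\mu\|e(x)\|_2$ on a ball containing the iterates. If $A-D$ is singular for some diagonal sign matrix $D$, then $\mu$ is unbounded even over bounded sets of $b$ and $x^0$ (Example 5.1). Both the tolerance (1.3) and the convergence factor of [4] then degenerate.

Several other results bear on this question.

- **Inexact steps.** In the Euclidean setting, square-summable tolerances give convergence [8]. Constant tolerances are available for methods with an added projection or correction step [6, 18].
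- **Exact steps.** An averaged piecewise affine map with a fixed point has linearly convergent orbits in any norm, by Ishikawa [11] and Lins [13, Theorem 4.2]. For the Euclidean norm, [19] expresses the local rate through Hoffman constants. The general global residual bound for averaged maps is $O(k^{-1/2})$ [5].
- **Other methods for the AVE.** The linear rates of Xie, Qi and Han [22] require a strict norm inequality, or that the homogeneous equation have only the zero solution. Wang and Xia [21] assume $A+A^T\succeq2I$, which implies $\|A^{-1}\|_2\le1$, and obtain an $O(k^{-1/2})$ best-iterate bound in the boundary case. The projection methods of [1] converge globally for complementarity problems with $P$-matrices, which are uniquely solvable.

We keep the iteration (1.2) and work under Assumption 4.1. It covers $\|A^{-1}\|_2\le1$ with any $G$. For $G=I$ it also covers $\|A^{-1}\|\le1$ in any absolute norm and, for small $\gamma$, some matrices whose inverse has spectral radius greater than one. We find $\bar\alpha>0$, $C$ and $q\in(0,1)$, **depending only on $A$, $G$ and $\gamma$**, such that the following hold for all $b$ and $x^0$ whenever $\alpha_k\le\bar\alpha$.

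1. If $S^*\neq\emptyset$, the iterates converge to a solution R-linearly with factor $q$, and
$$\sum_{k\ge0}\|e(x^k)\|_2\le C\operatorname{dist}(x^0,S^*).\tag{1.4}$$
2. If in addition $G=I$, then $\|e(x^k)\|_2\le C\operatorname{dist}(x^0,S^*)/(k+1)$.
3. If $S^*=\emptyset$, then $\|x^k\|_2$ grows at least linearly in $k$.

We do not obtain a usable numerical value of $\bar\alpha$. None is needed to run the method, since any tolerances that tend to zero, however slowly, eventually lie below it.

The closest precedents for (1.4) are the bounded variation theorems for convergent matrix products by Vladimirov, Elsner and Beyn [20], and for relaxed projections by Güntürk and Thao [7]. When $G=I$ and $\|A^{-1}\|_2\le1$, (1.4) can be derived from [20], and our treatment of general $G$ uses an induction in the spirit of those papers. In other norms the relevant matrix products need not converge (Remark 3.1), so a nonlinear argument is required.

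Section 2 collects the results we quote. Section 3 discusses the hypothesis on $A$. Section 4 proves the length estimates and the convergence theorems. Section 5 gives examples on sharpness, and Section 6 concludes.

## 2 Preliminaries

Throughout, $A$ is nonsingular. The symbols $\|\cdot\|_2$ and $\operatorname{dist}$ are Euclidean, while $\|\cdot\|$ denotes a norm specified in context, or its operator norm. Let $\Sigma=\{-1,1\}^n$ and $D_s=\operatorname{diag}(s)$ for $s\in\Sigma$. For any $x,y$ we have $|x|-|y|=D(x-y)$, where $D$ is diagonal with entries in $[-1,1]$. Hence
$$|x|-|y|=\sum_{s\in\Sigma}\lambda_sD_s(x-y)\quad\text{for some }\lambda_s\ge0\text{ with }\sum_s\lambda_s=1.\tag{2.1}$$
A map is *averaged* if it equals $(1-\theta)I+\theta N$ with $\theta\in(0,1)$ and $N$ nonexpansive. The next three theorems hold for every norm on $\mathbb R^n$.

**Theorem 2.1** (Kohlberg [12]). *If $T:\mathbb R^n\to\mathbb R^n$ is piecewise affine and nonexpansive, there are $u,v$ with $T(u+tv)=u+(t+1)v$ for all $t\ge0$.*

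**Theorem 2.2** (Baillon, Bruck and Reich [2, Theorem 2.1]). *If $T:\mathbb R^n\to\mathbb R^n$ is averaged, then $\lim_k\|T^{k+1}x-T^kx\|=\lim_k\|T^kx\|/k$ for every $x$.*

**Theorem 2.3** (Hoffman [10]). *For every matrix $M$ there is $H$ such that, whenever the system $My\le d$ is consistent, every $x$ lies within $H\|(Mx-d)_+\|_2$ of one of its solutions.*

Define the closed cones $\mathcal K_s=\{(A-D_s)x:D_sx\ge0\}$ and the number
$$\varepsilon_b=\min\{\operatorname{dist}(b,\mathcal K_s):s\in\Sigma,\ b\notin\mathcal K_s\}\in(0,\infty],$$
where $\min\emptyset=\infty$. The following error bound is standard; compare [19, Theorem 4].

**Lemma 2.1.** *There is $H_A$, depending only on $A$, such that $\|e(x)\|_2<\varepsilon_b$ implies $S^*\ne\emptyset$ and $\operatorname{dist}(x,S^*)\le H_A\|e(x)\|_2$.*

*Proof.* Choose $s$ with $D_sx\ge0$. Then $b+e(x)\in\mathcal K_s$, so $b\in\mathcal K_s$ by the definition of $\varepsilon_b$. Apply Theorem 2.3 to the system $(A-D_s)y=b$, $D_sy\ge0$. ∎

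## 3 Another look at the condition $\|A^{-1}\|_2\le1$

We consider the following condition: for some norm and some $\bar\gamma>0$,
$$\Big\|\Big(1-\frac{\bar\gamma}2\Big)I+\frac{\bar\gamma}2A^{-1}D_s\Big\|\le1\qquad\text{for all }s\in\Sigma.\tag{3.1}$$
A norm is *absolute* if $x$ and $|x|$ always have the same norm. All weighted $\ell_p$ norms, $1\le p\le\infty$, are absolute.

**Theorem 3.1.** *Condition (3.1) holds with $\bar\gamma=2$ in each of the following cases:*

1. *$\|A^{-1}\|\le1$ for some absolute norm;*
2. *the powers of $|A^{-1}|$ are bounded;*
3. *$|a_{ii}|\ge1+\sum_{j\ne i}|a_{ij}|$ for every $i$.*

*Proof.* In case 1, every $D_s$ is an isometry. Case 2 reduces to case 1 with the norm $\sup_{k\ge0}\big\||A^{-1}|^k|x|\big\|_\infty$. In case 3, considering a component of $x$ of largest modulus gives $\|Ax\|_\infty\ge\|x\|_\infty$, so case 1 applies again. ∎

**Remark 3.1.** These cases cannot be reduced to the Euclidean one by changing the inner product. Take
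$$A=\begin{pmatrix}1&0\\-1&2\end{pmatrix},\qquad b=\begin{pmatrix}0\\-1\end{pmatrix}.$$
Then $\|A^{-1}\|_\infty=1$. The points $(0,-1/3)$ and $(2,1)$ solve (1.1), but their midpoint does not. Thus $S^*$ is not convex, and the method cannot be Fejér monotone with respect to $S^*$ in any inner product norm.

Products of the Jacobians $(1-\frac\gamma2)I+\frac\gamma2A^{-1}D_s$ need not converge either. For $s=(1,\pm1)$ they act on the line $x_1=1$ as contractions with different fixed points, $x_2=1$ and $x_2=1/3$.

**Remark 3.2.** Condition (3.1) allows $A^{-1}$ to have spectral radius greater than one. Let $K$ be the $4\times4$ skew-symmetric matrix with ones above the diagonal, and let $A^{-1}=\frac49K$. Its norm $\|A^{-1}\|_2$ and its spectral radius both equal $\frac49(1+\sqrt2)\in(1,1.1)$.

Split $x=x_++x_-$ according to the signs in $s$. The corresponding off-diagonal block of $K$ has at most four entries, so
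$$x^TKD_sx=-2x_+^TKx_-\le4\|x_+\|_2\|x_-\|_2\le2\|x\|_2^2.$$
Hence $\|I-\theta(I-A^{-1}D_s)\|_2^2\le1-\frac29\theta+(2.1\,\theta)^2$ for $\theta\ge0$, and (3.1) holds with $\bar\gamma=1/10$.

For two classes of matrices, (3.1) is also necessary for our conclusion.

**Theorem 3.2.** *Let $A$ be symmetric, or let $A^{-1}\ge0$ entrywise. Suppose that for some $\gamma\in(0,2)$ the exact method with $G=I$ satisfies (1.4) for all $x^0$ and all $b$ with $S^*\ne\emptyset$. Then (3.1) holds with $\bar\gamma=2$.*

*Proof.* Put $B=A^{-1}$ and $M_\pm=(1-\frac\gamma2)I\pm\frac\gamma2B$. Choose $b$ so that $x^*=\pm(1,\dots,1)^T$ is a solution. By (1.4), orbits starting near $x^*$ are bounded and stay in its orthant, where $x^k-x^*=M_\pm^k(x^0-x^*)$. So $M_+$ and $M_-$ have bounded powers. If $B$ is symmetric, its eigenvalues therefore lie in $[-1,1]$, and case 1 of Theorem 3.1 applies.

If $B\ge0$, its Perron root is at most one, and the eigenvalue $1$ is semisimple if present. Thus $(r-1)(rI-B)^{-1}$ stays bounded as $r\downarrow1$. For complex $\zeta$ with $|\zeta|>1$, the Neumann series gives $|(\zeta I-B)^{-1}|\le(|\zeta|I-B)^{-1}$. So every eigenvalue of modulus one is semisimple, and case 2 applies. ∎

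## 4 The method and its convergence

**Assumption 4.1.** We have $\gamma\in(0,2)$, and one of the following holds.

- **(A1)** $G=I$, and (3.1) holds for some norm and some $\bar\gamma>\gamma$.
- **(A2)** $G$ is symmetric positive definite, and $\|A^{-1}\|_2\le1$.

When $G=I$, (A2) is a special case of (A1). Solvability is not assumed.

**Algorithm 4.1** ([4, Algorithm 4.2], without the restriction (1.3)). Choose $x^0$ and tolerances $\alpha_k\ge0$. If $e(x^k)=0$, set $x^{k+1}=x^k$. Otherwise choose any $x^{k+1}$ satisfying (1.2).

### 4.1 A length estimate in an arbitrary norm

Fix a norm, matrices $U,V\in\mathbb R^{n\times n}$ and a number $\chi>1$ such that the matrices $\Phi_s=U-VD_s$ satisfy
$$\|I-\chi\Phi_s\|\le1\qquad(s\in\Sigma).\tag{4.1}$$
Constants in this subsection depend only on these data. For $c\in\mathbb R^n$ put
$$f(x)=Ux-V|x|-c,\qquad T=I-f.$$
By (2.1), $I-\chi f$ is nonexpansive. So $T$ is averaged and $f$ is $2$-Lipschitz.

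For $0\le\sigma\le1/2$, a *$\sigma$-orbit* is a sequence such that, for some $c$,
$$\|x^{k+1}-Tx^k\|\le\sigma a_k\quad(k\ge0),\qquad\text{where }a_k=\|f(x^k)\|.$$
This property is preserved when the sequence and $c$ are multiplied by a positive number. Since $\|f(Tx)\|\le\|f(x)\|$, every $\sigma$-orbit satisfies
$$(1-\sigma)a_k\le\|x^{k+1}-x^k\|\le(1+\sigma)a_k,\qquad a_{k+1}\le(1+2\sigma)a_k,\tag{4.2}$$
$$\|x^{k+l}-T^lx^k\|\le\sigma(a_k+\dots+a_{k+l-1}).\tag{4.3}$$

As $\|I-\Phi_s\|\le1$, we have $\mathbb R^n=\ker\Phi_s\oplus\operatorname{ran}\Phi_s$. Let $P_s$ be the projection onto the kernel along the range. We shall show that $a_k$ decreases geometrically unless it is close to one of the finitely many numbers $\|P_sc\|$. We then show that an orbit of nearly constant speed cannot stay long in a small region.

We need versions of $f$ in which some signs are frozen. For $p\in\{-1,0,1\}^n$, let $|x|_p$ have components $|x_i|$ where $p_i=0$, and $p_ix_i$ elsewhere. Put $\Phi^p(x)=Ux-V|x|_p$. Formula (2.1) also holds for $|\cdot|_p$, so $T_p=I-\Phi^p+c$ is averaged and $\Phi^p$ is $2$-Lipschitz.

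Say that $s\in\Sigma$ *extends* $p$ if $s_i=p_i$ whenever $p_i\ne0$. Write $x=x'+x''$, where $x''$ retains the components with $p_i=0$ and $x'$ retains the others. Then
$$\Phi^p(x'+y)=\Phi_sx'+\Phi^p(y)\qquad\text{for all $y$ and all $s$ extending $p$}.\tag{4.4}$$

**Lemma 4.1.** *There is $H$ such that, for all $p$, $c$ and $x$, there are $u\in\mathbb R^n$ and $s$ extending $p$ with*
$$T_p^ku=u+kP_sc\quad(k\ge0),\qquad\|u-x\|\le H\big(\|\Phi^p(x)-c\|+\|x''\|\big).$$

*Proof.* Put $g=c-\Phi^p(x')$, so that $\|g\|\le\|\Phi^p(x)-c\|+2\|x''\|$. By Theorem 2.1 and (4.4), there are $y,v$ with $\Phi^p(y+tv)+v=g$ for all $t\ge0$. After moving $y$ far enough along this half-line, we find $s$ extending $p$ such that
$$\Phi_sv=0,\qquad\Phi_sy+v=g,\qquad s_iy_i\ge0\ \text{ and }\ s_iv_i\ge0\ \text{ whenever }p_i=0.$$
Conversely, every solution $(y,v)$ of this linear system satisfies $T_p^k(x'+y)=x'+y+kv$. Theorem 2.3, applied at the origin, gives a solution with $\|y\|\le H'\|g\|$, where one $H'$ serves the finitely many pairs $(p,s)$. Applying $P_s$ to the second equation gives $v=P_sg=P_sc$. Take $u=x'+y$. ∎

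Put $\ell_k=\log_2a_k$ and
$$\Gamma(c)=\{\log_2\|P_sc\|:s\in\Sigma,\ P_sc\ne0\}.$$
If $a_k=0$, then $\ell_k=-\infty$ and the orbit is constant from $k$ on. Call $k$ *$\eta$-critical* if $|\ell_k-g|<\eta$ for some $g\in\Gamma(c)$.

**Lemma 4.2.** *For every $\eta\in(0,1]$ there are an integer $m\ge1$ and $\sigma>0$ such that every $\sigma$-orbit satisfies:*

1. *$\ell_{k+i}\le\ell_k+\eta$ for $0\le i\le m$;*
2. *$\ell_{k+m}\le\ell_k-\eta/4$ if $k$ is not $\eta$-critical.*

*Proof.* We claim that, for some $m\geq 1$, we have $\|f(T^mx)\|\le2^{-\eta/2}$ whenever $\|f(x)\|=1$ and no $\|P_sc\|$ lies in $(2^{-\eta},2^\eta)$.

Suppose not. Then there are such pairs $(c_j,x_j)$, with maps $f_j$ and $T_j$, for which
$$2^{-\eta/2}<\|f_j(T_j^kx_j)\|\le1\qquad(0\le k\le j).$$
Pass to a subsequence along which every component of $x_j$ converges in $[-\infty,\infty]$. Put $p_i=\pm1$ if the $i$th limit is $\pm\infty$, and $p_i=0$ otherwise. Then $x_j''$ converges to some $\xi\in\mathbb R^n$.

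Since $\|T_j^kx_j-x_j\|\le k$, the maps $|\cdot|$ and $|\cdot|_p$ agree at $x_j,\dots,T_j^kx_j$ for fixed $k$ and large $j$. By (4.4),
$$T_j^kx_j=x_j'+(I-\Phi^p+\tilde c_j)^kx_j'',\qquad\tilde c_j:=c_j-\Phi^p(x_j')=\Phi^p(x_j'')-f_j(x_j).$$
The vectors $\tilde c_j$ are bounded, so we may assume $\tilde c_j\to\tilde c$. All steps of the orbit of $\xi$ under $\tilde T=I-\Phi^p+\tilde c$ then have norm in $[2^{-\eta/2},1]$.

By Lemma 4.1 and nonexpansiveness, $\tilde T^k\xi/k\to P_s\tilde c$ for some $s$ extending $p$. Theorem 2.2 gives $\|P_s\tilde c\|\in[2^{-\eta/2},1]$. But $P_sc_j=P_s\tilde c_j\to P_s\tilde c$, which contradicts the choice of $c_j$. This proves the claim.

Now choose $\sigma$ with $(1+2\sigma)^m\le2^\eta$ and $2^{-\eta/2}+4\sigma m\le2^{-\eta/4}$. Part 1 follows from (4.2). By (4.3), $a_{k+m}\le\|f(T^mx^k)\|+4\sigma ma_k$. The claim, after scaling, gives part 2. ∎

**Lemma 4.3.** *There are $\eta_0,\sigma_0,K>0$ with the following property. If a $\sigma_0$-orbit has $a_0>0$ and $|\ell_k-\ell_0|\le\eta_0$ for $0\le k<N$, then*
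$$\sum_{k<N}a_k\le K\operatorname{diam}\{x^0,\dots,x^N\},$$
*where the diameter is measured in $\|\cdot\|$.*

*Proof.* Suppose not. After scaling, there are $\sigma_j$-orbits $(x_j^k)_k$ with vectors $c_j$ and residual norms $a_{j,k}$, and integers $N_j$, such that
$$\sigma_j\to0,\qquad\max_{k<N_j}|a_{j,k}-1|\to0,\qquad N_j/\Delta_j\to\infty.$$
Here $\Delta_j$ is the diameter of $\{x_j^0,\dots,x_j^{N_j}\}$. We may assume $\Delta_j\ge1/2$ and $a_{j,k}\le2$ for $k<N_j$. We pass to subsequences in $j$ without relabelling. Assume that $\|P_sc_j\|$ converges in $[0,\infty]$ for each $s$, and fix $\beta\in(0,1)$ different from all these limits.

*Step 1: choice of a time scale.* We use a point selection familiar from blow-up arguments; compare the doubling lemma in [16]. Put $\bar\tau_j=\lceil\Delta_j/\beta\rceil$ and $R_j=\lfloor N_j/(4\bar\tau_j)\rfloor$, so that $R_j\to\infty$. For $k\le N_j/2$, let $\tau(k)$ be the least positive integer $\tau$ with $\|x_j^{k+\tau}-x_j^k\|\le\beta\tau$. Then $\tau(k)\le\bar\tau_j$.

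Start at $k=0$. Whenever some $k'\in[k,k+R_j\tau(k)]$ has $\tau(k')<\tau(k)/2$, replace $k$ by $k'$. All indices examined are at most $2R_j\bar\tau_j\le N_j/2$. The process stops at some $k_j$. With $\tau_j=\tau(k_j)$, we have
$$\|x_j^{k_j+\tau_j}-x_j^{k_j}\|\le\beta\tau_j,\tag{4.5}$$
$$\|x_j^{k+l}-x_j^k\|>\beta l\qquad(k_j\le k\le k_j+R_j\tau_j,\ \ 1\le l<\tau_j/2).\tag{4.6}$$

We show that $\tau_j\to\infty$. Otherwise $\tau_j=\tau$ along a subsequence. The maps $y\mapsto f_j(x_j^{k_j}+y)$ are $2$-Lipschitz and bounded at $0$. By the Arzelà–Ascoli theorem we may assume they converge locally uniformly to some $\tilde f$. Then $I-\chi\tilde f$ is nonexpansive, so $\tilde T=I-\tilde f$ is averaged. For each $k$ we have $x_j^{k_j+k}-x_j^{k_j}\to\tilde T^k0$, so all steps of this orbit have norm one. But (4.5) gives $\|\tilde T^\tau0\|\le\beta\tau$, and hence $\|\tilde T^{l\tau}0\|\le\beta l\tau$ for all $l$. This contradicts Theorem 2.2.

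*Step 2: a limit curve.* The functions
$$X_j(t)=\big(x_j^{k_j+\lfloor t\tau_j\rfloor}-x_j^{k_j}\big)/\tau_j,\qquad0\le t\le R_j,$$
converge along a subsequence, locally uniformly, to a $1$-Lipschitz curve $X$ on $[0,\infty)$. For $k\le k'$ and $k'+l\le N_j$, (4.3) and nonexpansiveness give
$$\|x_j^{k'+l}-x_j^{k'}\|\le\|x_j^{k+l}-x_j^k\|+4\sigma_j(k'-k).$$
Hence $\|X(t+h)-X(t)\|$ is nonincreasing in $t$. Let $\varphi(h)$ be its limit as $t\to\infty$. By (4.5) and (4.6),
$$\varphi(1)\le\beta,\qquad\varphi(h)\ge\beta h\quad(0<h<1/2).\tag{4.7}$$
Let $Y$ be a locally uniform limit of $X(l+\cdot)-X(l)$ along a sequence of integers $l\to\infty$. Then
$$\|Y(t+h)-Y(t)\|=\varphi(h)\qquad(t,h\ge0).\tag{4.8}$$
A diagonal argument gives integers $l_j\le R_j/2$ such that the points $z_j(t)=x_j^{k_j+l_j\tau_j+\lfloor t\tau_j\rfloor}$ satisfy $(z_j(t)-z_j(0))/\tau_j\to Y(t)$ locally uniformly.

*Step 3: $Y$ contains a straight piece.* Assume that $z_j(0)/\tau_j\to\zeta\in[-\infty,\infty]^n$. Choose $t_1\ge0$ at which $\zeta+Y(t)$ has the largest number of nonzero components. By continuity and maximality, its sign vector $p\in\{-1,0,1\}^n$ is constant on some interval $[t_1,t_2]$ with $t_2>t_1$.

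For large $j$, the maps $|\cdot|$ and $|\cdot|_p$ agree at $z_j(t)$ for all $t\in[t_1,t_2]$. Also $\|z_j(t_1)''\|=o(\tau_j)$. Lemma 4.1 at $z_j(t_1)$ gives $u_j=z_j(t_1)+o(\tau_j)$ and a sign vector $s$, which we may take independent of $j$. Since $T_p$ is nonexpansive and each error has norm at most $2\sigma_j$,
$$\big\|z_j(t)-u_j-(\lfloor t\tau_j\rfloor-\lfloor t_1\tau_j\rfloor)P_sc_j\big\|=o(\tau_j)\qquad(t_1\le t\le t_2).$$
Divide by $\tau_j$. It follows that $P_sc_j$ converges to some $v$, and that $Y(t)=Y(t_1)+(t-t_1)v$ on $[t_1,t_2]$. By the choice of $\beta$, we have $\|v\|\ne\beta$.

*Step 4: convexity.* Fix $t_0\in(t_1,t_2)$ and $h_0>0$. For $h$ near $h_0$, (4.8) gives
$$\varphi(h)=\|Y(t_0+h_0)-Y(t_0+h_0-h)\|,$$
which is the norm of an affine function of $h$. So $\varphi$ is locally convex, and hence convex, on $(0,\infty)$. Moreover $\varphi(h)=h\|v\|$ for small $h$. Together with (4.7), this gives
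$$\beta\le\|v\|\le\varphi(1)\le\beta,$$
contradicting Step 3. ∎

The next theorem takes the place of the Fejér inequality used in [4].

**Theorem 4.1.** *Under (4.1) there are $\bar\sigma>0$ and $C$, independent of $c$, such that every $\bar\sigma$-orbit satisfies*
$$a_j\le2a_i\qquad\text{and}\qquad\sum_{k=i}^{j-1}a_k\le C\|x^j-x^i\|\qquad(0\le i<j).$$

*Proof.* Choose $\eta>0$ so small that $\omega=3\eta(2^n+1)$ satisfies $\omega+2\eta\le\min\{\eta_0,1\}$. Take $m$ and $\sigma\le\sigma_0$ as in Lemma 4.2, and consider a $\sigma$-orbit.

*Near monotonicity.* Let $a_i>0$. Since $|\Gamma(c)|\le2^n$, one of the intervals $(\ell_i+3\eta r,\ell_i+3\eta(r+1))$, $r=0,\dots,2^n$, misses $\Gamma(c)$. For this $r$ put $h=\ell_i+3\eta r+2\eta$. An index $k$ with $\ell_k\in[h-\eta,h]$ is not $\eta$-critical. The two parts of Lemma 4.2 therefore show that $\ell_k\le h$ implies $\ell_{k+m}\le h$. Hence
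$$\ell_j\le h+\eta\le\ell_i+\omega\qquad(j\ge i),\tag{4.9}$$
which proves the first assertion.

*Length and diameter.* Fix $N$ and let $\Delta=\operatorname{diam}\{x^0,\dots,x^N\}$. For $g\in\Gamma(c)$, let $I_g$ be the smallest integer interval containing all $k<N$ with $|\ell_k-g|<\eta$. Comparing with both ends of $I_g$ by (4.9), we see that on $I_g$ the number $\ell_k$ differs from its first value by at most $\omega+2\eta$. Lemma 4.3 gives $\sum_{k\in I_g}a_k\le K\Delta$.

The remaining indices below $N$ form at most $2^n+1$ intervals and are not $\eta$-critical. On such an interval starting at $i$, Lemma 4.2 bounds the sum of the $a_k$ by $2ma_i/(1-2^{-\eta/4})$. Also $a_i\le2\Delta$ by (4.2). Thus, for a constant $C_1$,
$$\sum_{k<N}a_k\le C_1\max_{k\le N}\|x^k-x^0\|.\tag{4.10}$$

*Diameter and endpoints.* Consider the exact orbit $z^k=T^kx^0$. Put $R=\max_{k\le N}\|z^k-z^0\|$ and $\varepsilon=\|z^N-z^0\|$. Nonexpansiveness gives $\|z^{k+lN}-z^k\|\le l\varepsilon$.

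Fix an integer $Q\ge2C_1$. Each of the first $Q$ blocks of $N$ steps has length at least $R-2Q\varepsilon$, and all their points lie within $R+Q\varepsilon$ of $z^0$. Applying (4.10) to these $QN$ steps gives
$$Q(R-2Q\varepsilon)\le\tfrac Q2(R+Q\varepsilon),$$
so $R\le5Q\varepsilon$.

Finally let $L=\sum_{k<N}a_k$. By (4.3), $\|x^k-z^k\|\le\sigma L$ for $k\le N$. Hence
$$L\le C_1(R+\sigma L)\le5QC_1\|x^N-x^0\|+(5Q+1)C_1\sigma L.$$
Decrease $\sigma$ until $(5Q+1)C_1\sigma\le1/2$. This proves the second assertion for $i=0$, and shifting the index gives the general case. ∎

### 4.2 A length estimate for a general preconditioner

For general $G$ the step size $\rho(x^k)$ varies, and Theorem 4.1 does not apply. In this subsection we assume (A2) and use the inner product $\langle x,y\rangle=x^TA^TGAy$ with its norm. All constants, including those in $O(\cdot)$, depend only on $A$, $G$ and $\gamma$. Put
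$$E_s=A-D_s,\qquad F_s=(GA)^{-1}E_s,\qquad f=(GA)^{-1}e.$$
The linear form of [4, Theorem 2.2] is
$$\langle F_sy,y\rangle=\tfrac12\big(\|E_sy\|_2^2+\|Ay\|_2^2-\|y\|_2^2\big)\ge\tfrac12\|E_sy\|_2^2.\tag{4.11}$$
Adding arbitrary elements of $\ker F_s$ to $y$ shows that $\operatorname{ran}F_s\perp\ker F_s$. By (2.1) and (4.11), $f$ is monotone and $I-\tau f$ is nonexpansive for small $\tau>0$.

Algorithm 4.1 reads
$$x^{k+1}=x^k-t_kf(x^k)+r^k,\qquad t_k=\tfrac\gamma2\rho(x^k),\qquad r^k=\tfrac12A^{-1}\Theta_k(x^{k+1}).$$
At a solution we set $\rho(x^k)=\lambda_{\min}(G)$. Then $\lambda_{\min}(G)\le\rho(x^k)\le\lambda_{\max}(G)$ for all $k$. Since $\|f\|^2=e^TG^{-1}e$, we have
$$\|t_kf(x^k)\|^2=\tfrac\gamma2t_k\|e(x^k)\|_2^2.\tag{4.12}$$

**Theorem 4.2.** *Assume (A2). There is $C$ such that, for all $b$ and all $u,v$ with $f(u+tv)=-v$ for $t\ge0$, the iterates satisfy*
$$\sum_{k<N}\|f(x^k)\|\le C\Big(\|x^0-u\|+N\|v\|+\sum_{k<N}\|r^k\|\Big)\qquad(N\ge1).$$

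*Proof.* Put $y^k=x^k-u-(t_0+\dots+t_{k-1})v$. By (2.1) there are convex weights $\lambda_s^k$ such that the vectors $g_s^k=t_k\lambda_s^kF_sy^k$ satisfy
$$\sum_sg_s^k=t_k(f(x^k)+v),\qquad y^{k+1}=y^k-\sum_sg_s^k+r^k.$$
For $J\subseteq\Sigma$, let $\delta_J(y)$ be the distance in $\|\cdot\|$ from $y$ to $\bigcap_{s\in J}\ker F_s$, with $\delta_\emptyset=0$. Write $\delta_s=\delta_{\{s\}}$. Seminorms on $\mathbb R^n$ with the same kernel are equivalent. So $\delta_s(y)$, $\|F_sy\|$ and $\|E_sy\|_2$ are comparable, and there is $\kappa\ge1$ with $\delta_J\le\kappa\max_{s\in J}\delta_s$ for all nonempty $J$. Define
$$\pi_J^k=\|v\|+\|r^k\|+\sum_{s\notin J}\|g_s^k\|,\qquad w_k=\pi_\emptyset^k\ge\|y^{k+1}-y^k\|.$$

*Step 1: one iteration.* We show that there are $c_0,C_0>0$ with
$$\delta_J(y^{k+1})\le\delta_J(y^k)-c_0\sum_{s\in J}\|g_s^k\|\frac{\delta_s(y^k)}{\delta_J(y^k)}+C_0\pi_J^k,\tag{4.13}$$
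where $0/0=0$. Drop the index $k$, and put $g=\sum_{s\in J}g_s$ and $\psi=\langle g,y\rangle$. By (4.11) and convexity,
$$\psi\ge\frac t2\sum_{s\in J}\lambda_s\|E_sy\|_2^2\ge\frac t2\Big\|\sum_{s\in J}\lambda_sE_sy\Big\|_2^2.$$
The first inequality also gives $\sum_{s\in J}\|g_s\|\delta_s(y)=O(\psi)$.

We have $tf(x)=g+O(\pi_J)$, and hence $e(x)=\sum_{s\in J}\lambda_sE_sy+O(\pi_J)$. So (4.12) yields $\|g\|\le\sqrt{\gamma\psi}+O(\pi_J)$. As $\gamma<1+\gamma/2$, Young's inequality gives $\|g\|^2\le(1+\gamma/2)\psi+O(\pi_J^2)$. Since $g$ is orthogonal to $\bigcap_{s\in J}\ker F_s$,
$$\delta_J(y-g)^2=\delta_J(y)^2-2\psi+\|g\|^2\le\delta_J(y)^2-(1-\gamma/2)\psi+O(\pi_J^2).$$
The same orthogonality gives $\psi=O(\delta_J(y)^2)$. Choose a constant $c_1\in(0,1-\gamma/2]$ with $c_1\psi\le\delta_J(y)^2$. Taking square roots,
$$\delta_J(y-g)\le\delta_J(y)-\frac{c_1\psi}{2\delta_J(y)}+O(\pi_J).$$
The next iterate lies within $\pi_J$ of $y-g$, so (4.13) follows.

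*Step 2: induction on $|J|$.* We prove that there are constants $C_J$ with
$$\sum_{k=i}^{j-1}w_k\le C_J\Big(\delta_J(y^i)+\sum_{k=i}^{j-1}\pi_J^k\Big)\qquad(i<j).\tag{4.14}$$
This is trivial for $J=\emptyset$. Let $J\ne\emptyset$, let $C'\ge1$ serve for all proper subsets of $J$, and put $\varepsilon=1/(4\kappa C')$. Fix $i<j$ and define
$$\Lambda_k=\delta_J(y^k)+(C_0+1)\sum_{l=k}^{j-1}\pi_J^l\qquad(i\le k\le j).$$
By (4.13),
$$\Lambda_k-\Lambda_{k+1}\ge\pi_J^k+c_0\sum_{s\in J}\|g_s^k\|\frac{\delta_s(y^k)}{\delta_J(y^k)}.\tag{4.15}$$

We divide $[i,j)$ into consecutive blocks. Suppose a block starts at $i_1$, and put $d=\delta_J(y^{i_1})$. If $d=0$, the block consists of one step, and $w_{i_1}=\pi_J^{i_1}\le\Lambda_{i_1}-\Lambda_{i_1+1}$.

If $d>0$, then for some $l\in\{0,\dots,|J|\}$ and $R=\varepsilon^ld/\kappa$, no number $\delta_s(y^{i_1})$ with $s\in J$ lies in $[\varepsilon R,R)$. The set
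$$J'=\{s\in J:\delta_s(y^{i_1})<\varepsilon R\}$$
is a proper subset of $J$, because $\max_{s\in J}\delta_s(y^{i_1})\ge d/\kappa\ge R$. Let $i_2\le j$ be the first index with $W:=\sum_{k=i_1}^{i_2-1}w_k\ge R/2$. If there is none, the block is $[i_1,j)$, and its sum is less than $R/2\le\Lambda_i$.

Otherwise the block is $[i_1,i_2)$. On it $\|y^k-y^{i_1}\|<R/2$, so
$$\frac{\delta_s(y^k)}{\delta_J(y^k)}\ge\frac{R/2}{2d}\ge\frac{\varepsilon^{|J|}}{4\kappa}\qquad(s\in J\setminus J').$$
Thus (4.15) gives $\pi_{J'}^k=O(\Lambda_k-\Lambda_{k+1})$ on the block. The induction hypothesis for $J'$ yields
$$W\le C'\kappa\varepsilon R+O(\Lambda_{i_1}-\Lambda_{i_2})\le W/2+O(\Lambda_{i_1}-\Lambda_{i_2}).$$
Summing over the blocks gives $\sum_{k=i}^{j-1}w_k=O(\Lambda_i)$, which is (4.14).

Take $J=\Sigma$ and use $\|f(x^k)\|=O(w_k)$ to finish the proof. ∎

### 4.3 Convergence and divergence

We can now prove the main result.

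**Theorem 4.3.** *Under Assumption 4.1 there are $\bar\alpha>0$, $C$ and $q\in(0,1)$, depending only on $A$, $G$ and $\gamma$, with the following property. Let $b$ be such that $S^*\ne\emptyset$, let $x^0$ be arbitrary, and put $d_0=\operatorname{dist}(x^0,S^*)$. Every sequence generated by Algorithm 4.1 with $\alpha_k\le\bar\alpha$ converges to some $\hat x\in S^*$, and*
$$\sum_{k\ge0}\|e(x^k)\|_2\le Cd_0,\qquad\|x^k-\hat x\|_2\le Cd_0\,q^{\,k-Cd_0/\varepsilon_b}.\tag{4.16}$$
*Under (A1), we also have*
$$\|e(x^k)\|_2\le\frac{Cd_0}{k+1}\qquad(k\ge0).\tag{4.17}$$

*Proof.* Under (A1), apply Section 4.1 with
$$U=\tfrac\gamma2I,\qquad V=\tfrac\gamma2A^{-1},\qquad c=\tfrac\gamma2A^{-1}b,\qquad\chi=\bar\gamma/\gamma.$$
Then $f=\frac\gamma2A^{-1}e$ and $x^{k+1}-Tx^k=\frac12A^{-1}\Theta_k(x^{k+1})$. By equivalence of norms, the iterates form a $\sigma$-orbit with $\sigma=O(\bar\alpha)$. For $x^*\in S^*$ and $L=\sum_{k<N}a_k$, Theorem 4.1 and (4.3) give
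$$L\le C\|x^N-x^0\|\le C\big(2\|x^0-x^*\|+\sigma L\big).$$
For small $\bar\alpha$ this proves the first inequality in (4.16). Since $(k+1)a_k\le2\sum_{i\le k}a_i$, it also proves (4.17).

Under (A2), apply Theorem 4.2 with $u\in S^*$ and $v=0$. As $\|r^k\|=O(\bar\alpha\|f(x^k)\|)$, the errors are absorbed into the left side for small $\bar\alpha$. The first inequality in (4.16) follows again.

In both cases $\|x^{k+1}-x^k\|_2=O(\|e(x^k)\|_2)$. So the iterates converge to some $\hat x\in S^*$, and $\|x^k-\hat x\|_2=O(L_k)$, where $L_k=\sum_{j\ge k}\|e(x^j)\|_2$. Applying the bound just proved from the index $k$ gives $L_k\le C_2\operatorname{dist}(x^k,S^*)$. We may assume $C_2H_A>1$, and we put $q=1-1/(C_2H_A)$.

If $\|e(x^k)\|_2<\varepsilon_b$, Lemma 2.1 gives $L_{k+1}=L_k-\|e(x^k)\|_2\le qL_k$. There are at most $C_2d_0/\varepsilon_b$ other indices, and $L_{k+1}\le L_k$ at each of them. This proves the second inequality in (4.16). ∎

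**Theorem 4.4.** *Under Assumption 4.1, $\bar\alpha$ and $C$ can be chosen, still depending only on $A$, $G$ and $\gamma$, so that the following also holds. If $S^*=\emptyset$ and $\alpha_k\le\bar\alpha$, then*
$$\liminf_{k\to\infty}\frac{\|x^k\|_2}{k}\ge\frac{\varepsilon_b}{C}>0.$$

*Proof.* By Lemma 2.1, $\|e(x)\|_2\ge\varepsilon_b$ for all $x$. Under (A1), Theorem 4.1 therefore gives $\|x^k-x^0\|_2\ge k\varepsilon_b/C$.

Under (A2), use the notation of Section 4.2. Theorem 2.1, applied to $I-\tau f$, gives after rescaling vectors $u,v$ with $f(u+tv)=-v$ for all $t\ge0$. Since $v=-f(u)$, we have $\varepsilon_b=O(\|v\|)$. Monotonicity gives $\langle f(x)+v,x-u-tv\rangle\ge0$. Letting $t\to\infty$ yields $\langle-f(x),v\rangle\ge\|v\|^2$ for all $x$. Therefore
$$\|x^N-x^0\|\ge\frac{\langle x^N-x^0,v\rangle}{\|v\|}\ge\tfrac\gamma2\lambda_{\min}(G)N\|v\|-\sum_{k<N}\|r^k\|.$$
For small $\bar\alpha$, Theorem 4.2 bounds the last sum by $O(\bar\alpha)(\|x^0-u\|+N\|v\|)$. Decrease $\bar\alpha$ once more, divide by $N$, and let $N\to\infty$. ∎

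Theorem 4.4 is a quantitative form of the divergence statement in [4, Theorem 4.5], and its proof is independent of that statement.

**Remark 4.1.** Suppose $\alpha_k\to0$, at any speed. Then Theorems 4.3 and 4.4 apply from some index on. So, without knowledge of any constant and without any summability condition, the method converges R-linearly with factor $q$ if $S^*\neq\emptyset$, and escapes at linear speed otherwise.

## 5 Examples on sharpness

In this section $G=I$.

**Example 5.1** (the order $1/k$ is optimal, and $\mu$ is unbounded). Assume (A1), and suppose that some $A-D_s$ is singular. By multilinearity, $\det A=2^{-n}\sum_s\det(A-D_s)$, so not all these matrices are singular. Hence there are $s,s'\in\Sigma$, differing only in position $i$, with $A-D_s$ singular and $A-D_{s'}$ nonsingular.

The two matrices share $n-1$ independent columns, which span the range of $A-D_s$. The $i$th column $a$ of $A-D_{s'}$ lies outside this range. Also, $A-D_s$ has a null vector $w$ with $w_i=s_i$.

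Choose $z$ with $z_i=0$ and $s_lz_l\ge1+|w_l|$ for $l\ne i$. For $\varepsilon\in(0,1]$ put
$$x^0=z+w,\qquad b=(A-D_s)z+\varepsilon s_i'a.$$
Replacing the $i$th component of $z$ by $\varepsilon s_i'$ gives a solution of (1.1). On the orthant $D_sx\ge0$ we have
$$e(x)=(A-D_s)(x-z)-\varepsilon s_i'a,$$
so $\|e(x)\|_2\ge c_1\varepsilon$ there, with $c_1>0$ independent of $\varepsilon$. Since $s_lx_l^0\ge1$ for all $l$,
$$1\le d_0\le1+\|w\|_2,\qquad\|e(x^0)\|_2=\varepsilon\|a\|_2.$$
Thus $\mu\ge1/(\varepsilon\|a\|_2)$. The tolerance (1.3) tends to zero with $\varepsilon$, whereas $\bar\alpha$ does not change.

By nonexpansiveness, every exact step has length $O(\varepsilon)$. With $\varepsilon=c_2/k$ for a small constant $c_2>0$, the points $x^0,\dots,x^k$ stay in the orthant. So $\|e(x^k)\|_2\ge c_3d_0/k$, with $c_3>0$ independent of $k$. The order in (4.17) is therefore optimal for *every* such $A$.

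If instead no $A-D_s$ is singular, then $\Gamma(c)$ is always empty. Lemma 4.2 then gives geometric decay of the residual, uniformly in $b$ and $x^0$.

**Example 5.2** (the delay $d_0/\varepsilon_b$ is needed). Let $n=1$, $A=1$ and $b=-\varepsilon<0$. Then $S^*=\{-\varepsilon/2\}$ and $\varepsilon_b=\varepsilon$. While the exact iterates are positive, they decrease by $\gamma\varepsilon/2$ per step. From $x^0\ge\varepsilon$, halving the distance to the solution takes at least $d_0/(\gamma\varepsilon_b)$ steps.

**Example 5.3** ($\bar\alpha$ must depend on $A$). This adapts the rotation example of Solodov and Svaiter [18]. Identify $\mathbb R^2$ with $\mathbb C$, keeping the absolute value in (1.1) componentwise. Let $A$ be multiplication by $\exp(-\mathrm i\phi)$ for small $\phi>0$, so that $\|A^{-1}\|_2=1$. Choose $b$ so that $x^*=(2,2)$ is a solution, and put
$$x^k=x^*+\exp(\mathrm ik\gamma\phi/2).$$
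These points lie in the positive orthant and do not converge. As $\phi\to0$, we have $\|e(x^k)\|_2=|\exp(-\mathrm i\phi)-1|\sim\phi$, while
$$\|\Theta_k(x^{k+1})\|_2=\big|2\exp(-\mathrm i\phi)\big(\exp(\mathrm i\gamma\phi/2)-1\big)+\gamma\big(\exp(-\mathrm i\phi)-1\big)\big|=O(\phi^2).$$
So any fixed positive tolerance admits this sequence once $\phi$ is small enough.

**Example 5.4** (bounded powers are needed in Theorem 3.1). Let $A^{-1}=\begin{pmatrix}1&0\\1&1\end{pmatrix}$ and $b=0$. Then $|A^{-1}|$ has spectral radius one and $0\in S^*$. Nevertheless, the exact iterates from $(1,0)$ are $x^k=(1,k\gamma/2)$, which diverge.

## 6 Conclusions

The convergence theorem of Chen, Yu and Han has been strengthened in three respects.

1. One positive relative error tolerance serves all right-hand sides and all starting points, for solvable and unsolvable equations alike.
2. For $G=I$, the spectral norm condition is replaced by (3.1), which allows nonconvex solution sets. For symmetric or inverse-nonnegative $A$, this condition is necessary for the length bound (1.4).
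3. The convergence factor and the constant in the length bound do not depend on $b$. For $G=I$, the worst-case ratio $\|e(x^k)\|_2/d_0$ decays geometrically if every $A-D_s$ is nonsingular, and has exact order $1/k$ otherwise.

The constants of Section 4.1 come from compactness, and those of Section 4.2 from a long induction. For a particular $b$ and $x^0$, the bound (1.3) may be larger than $\bar\alpha$. Finding useful explicit estimates of $\bar\alpha$ and $C$ remains open.
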